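# A short convergence proof for a projection method with a dynamic stepsize for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that the projection method of Zhong, Peng, Dong and Qin converges weakly to a solution of a consistent split equality problem in real Hilbert spaces. It covers every starting point and the full parameter range $\alpha\in(0,2)$, $\gamma\in(0,1)$. The proof applies the projection inequality once and expands one square. The same estimate handles the relaxed method when the constraint functions have subgradients everywhere, bounded on bounded sets. For the method with exact projections, it also gives linear convergence under bounded linear regularity.

**Keywords.** Split equality problem; Projection method; Dynamic stepsize; Weak convergence; Linear convergence.

## 1. Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, together with nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. Moudafi's split equality problem (SEP) [1] asks for a point of

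$$\Gamma=\{(x,y)\in C\times Q: Ax=By\}. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. The assumption $\Gamma\neq\emptyset$ is in force in the whole paper.

A basic method for the SEP is the simultaneous iteration [3]

$$\begin{cases}x_{k+1}=P_C(x_k-\lambda_kA^*(Ax_k-By_k)),\\ y_{k+1}=P_Q(y_k+\lambda_kB^*(Ax_k-By_k)).\end{cases} \tag{1.2}$$

Dong, He and Zhao [4] and Vuong, Strodiot and Nguyen [5] showed how to choose $\lambda_k$ without knowing $\|A\|$ or $\|B\|$. In 2020, Zhong, Peng, Dong and Qin [6] used such a stepsize in a new method, Algorithm 1 below, which they trace to [7]. Their main theorem [6, Theorem 3.4] states that it converges weakly to a point of $\Gamma$.

We know two routes to this theorem.

The proof in [6] rewrites each component of the iteration as an average involving a reflection. It estimates the reflections, adds the estimates, and then passes through a chain of limits to reach $\|P_Cx_k-x_k\|\to0$ and $\|P_Qy_k-y_k\|\to0$. It quotes a lower bound for the stepsize from [8], the demiclosedness principle and Opial's lemma.

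The second route uses the theory of products of relaxed cutters, due to Cegielski [9] and to Cegielski, Reich and Zalas [10]. In a product space, Algorithm 1 averages the identity with the product of a $2\gamma$-relaxed subgradient projection and a reflection. One shows that this product is a relaxed cutter [10, Theorem 2.15] and that it inherits demiclosedness from its factors [10, Lemma 3.1 and Theorem 3.2(i)]. A general convergence theorem then applies. The more elementary convergence theorem of Díaz Millán, Lindstrom and Roshchina [11, Theorem 5] excludes reflections, so it does not cover the method.

Our proof works directly with two vectors: the gradient step $g_k$ and the update direction $d_k$. The vector removed by the projection is $d_k-g_k$, while the difference between the iterate and the projected point is $d_k+g_k$. In the projection inequality the mixed terms therefore cancel. What remains forces both $d_k$ and $g_k$ to tend to zero, and feasibility of the weak cluster points follows at once. No reflection, operator class, composition theorem or demiclosedness principle is needed.

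Section 2 fixes notation. Section 3 contains the proof, which consists of Lemma 3.1 and Theorem 3.2, followed by two further uses of the lemma. Section 4 examines the limits of the theorem through two examples.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence. A weak cluster point of a sequence is the weak limit of a subsequence. The convergence proof uses only the following textbook facts about a real Hilbert space [12].

**(F1)** If $K$ is nonempty, closed and convex, then $\langle w-P_Kw,\,P_Kw-z\rangle\ge0$ for all $w$ and all $z\in K$.

**(F2)** Closed convex sets are weakly closed, and bounded linear operators preserve weak convergence.

**(F3)** Every bounded sequence has a weak cluster point. If it has only one, it converges weakly to that point.

Give $H=H_1\times H_2$ the usual product inner product, and put

$$S=C\times Q,\qquad L(x,y)=Ax-By.$$

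Then $L^*r=(A^*r,-B^*r)$, $P_S(x,y)=(P_Cx,P_Qy)$ and $\Gamma=S\cap\ker L$.

## 3. Main results

Here is the method of [6].

---

**Algorithm 1**

**Step 0.** Choose $(x_0,y_0)\in H$, $\alpha\in(0,2)$ and $\gamma\in(0,1)$.

**Step 1.** For $k=0,1,\dots$, put $r_k=Ax_k-By_k$ and compute

$$\lambda_k=\frac{\gamma\|r_k\|^2}{\|A^*r_k\|^2+\|B^*r_k\|^2},$$

$$u_k=P_C(x_k-2\lambda_kA^*r_k),\qquad v_k=P_Q(y_k+2\lambda_kB^*r_k),$$

$$x_{k+1}=x_k+\alpha(u_k+\lambda_kA^*r_k-x_k),\qquad y_{k+1}=y_k+\alpha(v_k-\lambda_kB^*r_k-y_k).$$

---

Since $\|r_k\|^2=\langle L^*r_k,(x_k,y_k)\rangle$, the denominator vanishes only if $r_k=0$. In that case $\lambda_k$ has no effect on the iteration and may be given any value. The algorithm in [6] stops when $r_k=0$ and $(u_k,v_k)=(x_k,y_k)$. The sequence is constant from such an index on, so we omit this test.

Set

$$z_k=(x_k,y_k),\qquad p_k=(u_k,v_k),\qquad g_k=\lambda_kL^*Lz_k,\qquad d_k=z_k-g_k-p_k.$$

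Step 1 then reads

$$\lambda_k\|L^*Lz_k\|^2=\gamma\|Lz_k\|^2,\qquad p_k=P_S(z_k-2g_k),\qquad z_{k+1}=z_k-\alpha d_k. \tag{3.1}$$

**Lemma 3.1.** *For every $k$ and every $z\in\Gamma$, we have $\gamma\|Lz_k\|\le\|Lg_k\|$ and*

$$\|z_{k+1}-z\|^2\le\|z_k-z\|^2-\alpha(2-\alpha)\|d_k\|^2-2\alpha(\gamma^{-1}-1)\|g_k\|^2. \tag{3.2}$$

*Proof.* The first equation in (3.1) says that $\langle Lg_k,Lz_k\rangle=\gamma\|Lz_k\|^2$, so the first claim follows from the Cauchy–Schwarz inequality.

Put $e_k=z_k-z$. Multiplying the same equation by $\lambda_k$ and using $Le_k=Lz_k$ gives $\|g_k\|^2=\gamma\langle g_k,e_k\rangle$. Now apply (F1) with $K=S$ and $w=z_k-2g_k$:

$$0\le\langle d_k-g_k,\;e_k-(d_k+g_k)\rangle=\langle d_k,e_k\rangle-\|d_k\|^2-(\gamma^{-1}-1)\|g_k\|^2. \tag{3.3}$$

Inserting this lower bound for $\langle d_k,e_k\rangle$ into $\|e_{k+1}\|^2=\|e_k\|^2-2\alpha\langle d_k,e_k\rangle+\alpha^2\|d_k\|^2$ gives (3.2). □

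**Theorem 3.2** ([6, Theorem 3.4]). *Suppose that $\Gamma\ne\emptyset$. For every starting point and all $\alpha\in(0,2)$ and $\gamma\in(0,1)$, the sequence $\{(x_k,y_k)\}$ of Algorithm 1 converges weakly to a point of $\Gamma$.*

*Proof.* By (3.2), $\|z_k-z\|$ is nonincreasing, hence convergent, for each $z\in\Gamma$. Thus $\{z_k\}$ is bounded, and (3.2) forces $d_k\to0$ and $g_k\to0$. Consequently,

$$z_k-p_k=d_k+g_k\to0,\qquad \|Lz_k\|\le\gamma^{-1}\|Lg_k\|\to0. \tag{3.4}$$

As $p_k\in S$, (F2) shows that every weak cluster point of $\{z_k\}$ lies in $S\cap\ker L=\Gamma$.

If $a$ and $b$ are two such points, then

$$2\langle z_k,a-b\rangle=\|z_k-b\|^2-\|z_k-a\|^2+\|a\|^2-\|b\|^2$$

converges. Its limit equals both $2\langle a,a-b\rangle$ and $2\langle b,a-b\rangle$, so $a=b$. The theorem follows from (F3). □

**Remark 3.3.** Our contribution is the shorter argument; the inequalities themselves have antecedents. Estimate (3.2) is [6, (3.8)] in other notation. Inequality (3.3) is the case $(\lambda,\mu)=(2\gamma,2)$ of inequality (18) in the proof of [10, Lemma 2.14], which comes from [9]. On that route the term in $\|g_k\|^2$ is dropped to obtain the cutter property, and a separate lemma recovers the residuals of the two factors. Keeping the term makes that step unnecessary. Bounding $\langle d_k,z_k-z\rangle$ from below by the projection inequality is the usual strategy for projection and contraction methods [13]. The last paragraph of the proof is Opial's argument [14].

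The proof of Theorem 3.2 does not depend on anything below.

We turn to the relaxed method of [6], which uses the half-space approximations of Fukushima [15]. Let

$$C=\{x:c(x)\le0\},\qquad Q=\{y:q(y)\le0\},$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex.

---

**Algorithm 2**

Run Algorithm 1 with $C$ and $Q$ replaced at iteration $k$ by

$$C_k=\{x:c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y:q(y_k)+\langle\eta_k,y-y_k\rangle\le0\},$$

where $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(y_k)$.

---

In [6], $q$ is linearized at $Ax_k$. We read this as a misprint for $y_k$, since $Ax_k$ lies in $H_3$ and $q$ is defined on $H_2$. We also make explicit that subgradients exist everywhere, which the algorithm needs in order to start from an arbitrary point.

**Theorem 3.4** (cf. [6, Theorem 3.5]). *Suppose that $\Gamma\neq\emptyset$, and that $\partial c$ and $\partial q$ have nonempty values and are bounded on bounded sets. Then the sequence of Algorithm 2 converges weakly to a point of $\Gamma$.*

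*Proof.* The closed convex set $C_k\times Q_k$ contains $\Gamma$. Hence the proofs of Lemma 3.1 and (3.4) apply with this set in place of $S$. The only step of Theorem 3.2 that needs a new argument is that a weak cluster point $(\hat x,\hat y)$ lies in $S$.

Let $x_{k_l}\rightharpoonup\hat x$ and take $\xi\in\partial c(\hat x)$. Since $u_{k_l}\in C_{k_l}$,

$$c(\hat x)\le c(x_{k_l})+\langle\xi,\hat x-x_{k_l}\rangle\le\langle\xi_{k_l},x_{k_l}-u_{k_l}\rangle+\langle\xi,\hat x-x_{k_l}\rangle.$$

The right side tends to $0$, because $\{\xi_k\}$ is bounded and $x_k-u_k\to0$. Thus $\hat x\in C$, and in the same way $\hat y\in Q$. □

The conclusion of [6] asks whether these methods converge linearly, and names as the obstacle that $z_k$ need not lie in $S$. For Algorithm 1, one can apply the regularity hypothesis at $p_k\in S$ instead. Following Shi, Ansari, Yao and Wen [16], call the SEP *boundedly linearly regular* if for each bounded set $D\subseteq S$ there is $\kappa>0$ such that

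$$\operatorname{dist}(p,\Gamma)\le\kappa\|Lp\|\qquad(p\in D). \tag{3.5}$$

**Theorem 3.5.** *Suppose that $\Gamma\ne\emptyset$ and that the SEP is boundedly linearly regular. Let $\hat z$ be the weak limit of a sequence $\{z_k\}$ generated by Algorithm 1. Then there is $\rho\in(0,1)$ such that*

$$\|z_k-\hat z\|\le2\rho^k\operatorname{dist}(z_0,\Gamma)\qquad(k\ge0).$$

*Proof.* The sequence $\{p_k\}\subseteq S$ is bounded by (3.4). Take $\kappa$ for this set in (3.5). Then

$$\operatorname{dist}(z_k,\Gamma)\le\|z_k-p_k\|+\kappa\|Lp_k\|\le(1+\kappa\|L\|)\|d_k+g_k\|+\kappa\gamma^{-1}\|L\|\,\|g_k\|.$$

So there is $\theta\in(0,1)$, independent of $k$, such that the two terms subtracted in (3.2) add up to at least $\theta\operatorname{dist}(z_k,\Gamma)^2$. Taking the infimum over $z\in\Gamma$ in (3.2) gives

$$\operatorname{dist}(z_{k+1},\Gamma)\le\rho\operatorname{dist}(z_k,\Gamma),\qquad\rho=\sqrt{1-\theta}.$$

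For $z\in\Gamma$, we have $\|\hat z-z\|\le\liminf_j\|z_j-z\|\le\|z_k-z\|$. Hence $\|z_k-\hat z\|\le2\operatorname{dist}(z_k,\Gamma)$, which proves the claim. □

The passage from distances to iterates is the standard one for Fejér monotone sequences [12]. A related rate for products of relaxed cutters appears in [10], under linear regularity of the factors and of their pair of fixed point sets.

## 4. Examples

**Example 4.1** (the parameter range). Let $H_1=H_2=H_3=\mathbb R$, $A=B=I$ and $C=Q=\{0\}$. For any positive $\alpha$ and $\gamma$, the formulas of Algorithm 1 give

$$x_{k+1}+y_{k+1}=(1-\alpha)(x_k+y_k),\qquad x_{k+1}-y_{k+1}=\bigl(1-\alpha(1-\gamma)\bigr)(x_k-y_k).$$

Starting from $(1,0)$, the iterates fail to converge to the only solution $(0,0)$ if $\alpha\ge2$ or $\gamma\ge1$. Neither upper bound in Theorem 3.2 can therefore be relaxed.

**Example 4.2** (the mode of convergence). Hundal [17] constructed a closed linear hyperplane $V\subseteq\ell^2$, a closed convex cone $C\subseteq\ell^2$ and a point $x_0$ such that $(P_CP_V)^kx_0$ does not converge in norm. Take $H_1=H_2=H_3=\ell^2$, $A=I-P_V$, $B=0$, $Q=\{0\}$, $\alpha=1$ and $\gamma=1/2$. Then $(0,0)\in\Gamma$ and

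$$u_k=P_CP_Vx_k,\qquad x_{k+1}=u_k+\tfrac12(I-P_V)x_k.$$

Thus $P_Vx_{k+1}=P_Vu_k$, and so $u_k=(P_CP_V)^{k+1}x_0$. Since $x_k-u_k\to0$ by (3.4), $\{x_k\}$ does not converge in norm. Hence Theorem 3.2 cannot be improved to norm convergence, and Theorem 3.5 needs some regularity assumption.

## 5. The conclusion

For a consistent SEP, the weak convergence theorem of [6] follows at full strength from the single inequality (3.3), one expanded square and elementary facts about weak convergence. The same inequality covers the relaxed method under the subgradient assumptions of Theorem 3.4. It also answers the question on linear convergence in [6] for Algorithm 1 under bounded linear regularity. We claim no rate for Algorithm 2.

## References

[1] A. Moudafi, Alternating CQ-algorithms for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014), 809-818.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

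[3] C. Byrne, A. Moudafi, Extensions of the CQ algorithm for the split feasibility and split equality problems, J. Nonlinear Convex Anal. 18 (2017), 1485-1496.

[4] Q.L. Dong, S. He, J. Zhao, Solving the split equality problem without prior knowledge of operator norms, Optimization 64 (2015), 1887-1906.

[5] P.T. Vuong, J.J. Strodiot, V.H. Nguyen, A gradient projection method for solving split equality and split feasibility problems in Hilbert spaces, Optimization 64 (2015), 2321-2341.

[6] L. Zhong, Y. Peng, Q.L. Dong, X. Qin, A new projection method with a dynamic stepsize for the split equality problem, J. Nonlinear Funct. Anal. 2020 (2020), Article ID 45.

[7] Q.L. Dong, S. He, M.Th. Rassias, General splitting methods with linearization for the split feasibility problem, J. Global Optim. 79 (2021), 813-836.

[8] Q.L. Dong, X.H. Li, S. He, Outer perturbations of a projection method and two approximation methods for the split equality problem, Optimization 67 (2018), 1429-1446.

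[9] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337 (2023).

[10] A. Cegielski, S. Reich, R. Zalas, Regularity of the product of two relaxed cutters with relaxation parameters beyond two, arXiv:2502.06642 (2025).

[11] R. Díaz Millán, S.B. Lindstrom, V. Roshchina, Comparing averaged relaxed cutters and projection methods: theory and examples, arXiv:1810.02463 (2018).

[12] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[13] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69-76.

[14] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.

[15] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986), 58-70.

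[16] L.Y. Shi, Q.H. Ansari, J.C. Yao, C.F. Wen, Linear convergence of gradient projection algorithm for split equality problems, Optimization 67 (2018), 2347-2358.

[17] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.
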